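# Solving Heads-up No-limit von Neumann Poker at Any Stack Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Neumann poker is the classical model of betting with private information: two players hold independent hands from a linear order. In its no-limit form, both players may bet, raise and check-raise any amount over several rounds, so the betting tree is uncountable and has unbounded depth. We show that this game can be solved to within ε antes by linear programs whose size depends only on ε and the number of rounds. The bound holds for every stack, including an infinite one, and for all independent hand distributions without ties. For one round the size is $2^{O(\log^2(1/\epsilon))}$. The proof rests on an exact duality that separates the betting from the cards. We also show that the value of late raises in a one-round game decays geometrically, solve the short-stack game in closed form, and prove that geometric betting becomes optimal for both players as the number of rounds grows.

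## Introduction

Poker has served as a model of decisions under imperfect information since the start of game theory [von Neumann and Morgenstern, 1944]. The program Cepheus essentially solved its heads-up limit hold'em variant by running CFR$^+$ over every betting sequence [Bowling *et al.*, 2015; Tammelin *et al.*, 2015]. This was possible because limit betting is small, and because the data for the many hands compressed well once the hands were sorted by strength.

No-limit betting removes the first advantage. The competition version of no-limit hold'em has more than $10^{160}$ decision points [Johanson, 2013]. Programs keep a few bet sizes and translate the others [Ganzfried and Sandholm, 2013]. General error bounds for discretization rely on Lipschitz continuity of the payoffs [Kroer and Sandholm, 2015], and give no finite abstraction when stakes and raises are unbounded. Solvers that exploit the order of the hands [Ganzfried and Sandholm, 2010; Farina and Sandholm, 2022] start from a betting tree that is already finite.

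The difficulty is present even in von Neumann's model. Newman [1959] solved the game with one bet of any size and no raise, and Spears [2026] added limits on that size. Cutler [1975], Chen and Ankenman [2006] and Ferguson *et al.* [2007] solved games with raises of prescribed sizes. Several rounds of freely chosen bets are understood when one player knows who will win [Chen and Ankenman, 2006; Ferguson and Ferguson, 2007].

In this paper we treat free bet sizes, unlimited raises, several rounds and two-sided private information together. As in Cepheus, we sort the hands by strength. We use this order to convert any betting plan that ignores the cards into a real strategy, and prove that such strategies include optimal ones. A betting sequence then matters only through two numbers. By controlling those numbers, we show that one finite betting tree stands in for all deep stacks and all hand distributions. To our knowledge, this is the first method for solving these games whose cost is independent of the stack.

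## Background

### Hands

The players' hands are independent, come from a linear order, and tie with probability zero. Their distributions, called *ranges*, may differ and may be discrete. Hands do not change during play.

We describe player $p$'s hand by its rank $u_p\in[0,1]$ within his own range, with smaller ranks stronger. Private randomization within each hand makes $u_p$ uniform. Let $\rho_p(u)$ be the probability that $p$ beats an opposing hand of rank $u$. This function is nondecreasing, and almost surely $p$ wins exactly when $u_p<\rho_p(u_{-p})$. Define
$$\Psi_p(g)=\int_0^1 (g-\rho_p(u))^+\,du .$$
For $g\le1$, this is the probability that $u_p\le g$ and $p$ loses. It is convex and 1-Lipschitz. In the *uniform game* the ranges are equal and continuous, so $\Psi_p(g)=g^2/2$ on $[0,1]$.

### Betting

Each player antes 1. The *stake* is the largest amount either player has committed, and it may not exceed the stack $S\in[1,\infty]$.

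There are $r$ rounds. Player 1 *opens* each round by choosing a stake at least as large as the current one, where no change is a check. The players then alternate. Each may fold and lose his commitment, call and end the round, or raise to a strictly larger stake. After the last round, the better hand wins the stake.

A *move* is an opening or a raise. Its *ratio* $\alpha\ge1$ is the new stake divided by the old. A *betting structure* restricts the moves as a function of the public history. The no-limit game $\mathrm{NL}(r,S)$ allows all real sizes.

A strategy *holds the opponent to* $J$ if the best-response payoffs of the opposing hands average at most $J$. Strategies that hold their opponents to $J_1$ and $J_2$ form a $(J_1+J_2)$-Nash equilibrium. Values are stated for player 1.

## A Card-Free Approach

### Plans and Budgets

For a history $h$ without a fold, let $s(h)$ be its stake. Define player $p$'s *mass* and *weight* by
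$$\mu_p(h)=\prod_{\text{moves by }p}\frac{1+\alpha}{2\alpha}\ \prod_{\text{moves by }-p}\frac{2}{1+\alpha},\qquad \omega_p(h)=\mu_p(h)s(h).$$
The two factors are the classical value-betting and calling frequencies of the game with one informed player [Chen and Ankenman, 2006]. Mass never increases and weight never decreases. Each move contributes $1/\alpha$ to $\mu_1\mu_2$, so
$$\mu_1\mu_2\,s=1,\qquad\text{that is,}\qquad \mu_p\,\omega_{-p}=1. \tag{1}$$

A *plan* $\tau$ is a behaviour strategy that ignores the cards and never folds. It makes a bounded number of decisions, each with finitely many outcomes. It may also make and remember private random choices. We count these as decisions and include them in its histories.

A *budget* is a bounded, nonincreasing function $G:(0,\infty)\to[0,\infty)$ with bounded support. Informally, $G(x)$ is the share of hands reserved for showdowns at stake $x$ or more. Let $\mathbf 1_s$ be the indicator of $(0,s]$, and write
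$$\hat G(x)=\int_0^xG,\qquad \langle G,P\rangle=\int_0^\infty GP.$$
We write $G\succeq G'$ if $\hat G\ge\hat G'$ everywhere. This is weak majorization [Hardy *et al.*, 1934]. It implies $\langle G,P\rangle\ge\langle G',P\rangle$ for every budget $P$, since $P$ is a nonnegative mixture of indicators.

A *certificate* for a plan of player $p$ attaches a budget $G_h$ to every history the plan can reach, so that

- **(C1)** $G_z\succeq\mu_p(z)\mathbf 1_{s(z)}$ at every showdown $z$;
- **(C2)** $G_h\succeq G_{ha}$ for every opposing action $a$ other than a fold;
- **(C3)** $G_h\succeq\sum_a\tau(h,a)G_{ha}$ at every decision of $p$.

All dependence on bet sizes is Borel. The budget at the root is called a *cost* of player $p$. Costs depend on the betting structure alone.

**Theorem 1** *In any finite betting structure, and for any ranges, let*
$$J_p=\min\Big\{1-2\lambda+2\int_0^\infty\Psi_p(\lambda G(x))\,dx\Big\}, \tag{2}$$
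*where $\lambda\in[0,1]$ and $G$ is a cost of player $p$. Then $p$ can hold the opponent to $J_p$, and $J_1+J_2=0$. In particular, the value is $J_2$.*

In the uniform game, the value is therefore $(1-\gamma)/\max(1,\gamma)$, where $\gamma$ is the least squared norm of a cost of player 1. In von Neumann's original game, player 1 may check or move to stake 3, and player 2 cannot raise. The segment from $\mathbf 1_1$ to $\frac23\mathbf 1_3$ has $\gamma=8/9$, which recovers the classical value $1/9$.

### Long Raising Sequences and Deep Stacks

Our first application bounds what late raises can be worth, however much money they involve.

**Theorem 2** *If two finite one-round betting structures allow the same sequences of at most $k\ge1$ moves, then for any ranges their values differ by at most $2^{2-k}$.*

This includes limit betting, pot-limit betting, and no-limit betting with whole chips and a minimum raise. A cap of twelve moves changes the value by less than a thousandth of an ante.

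Our main result removes the dependence on the stack for any number of rounds.

**Theorem 3** *For every $r\ge1$, every $S\in[1,\infty]$ and any ranges, $\mathrm{NL}(r,S)$ has a value. For $0<\epsilon\le1/2$, an $\epsilon$-Nash equilibrium of this game is obtained from two linear programs of size*
$$2^{O(\log^2(1/\epsilon))}\ \text{ if } r=1,\qquad 2^{O(r^4\log^2(r/\epsilon)/\epsilon)}\ \text{ in general}.$$
*The constants are absolute, and the ranges enter only through a table of values of $\Psi_1$ and $\Psi_2$. There is also a number $B=(r/\epsilon)^{O(r^2)}$ such that the values for all stacks $S\ge B$ lie within $\epsilon$ of each other.*

The guarantee is against opponents who may use every real bet size. For finite ranges, each table entry is a sum over the hands.

## Explicit Results

Certificates can sometimes be found by hand. When $S\le3$, the money left to bet is at most the size of the pot.

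**Theorem 4** *For $1\le S\le3$, the value of the uniform game $\mathrm{NL}(1,S)$ is*
$$-\frac{(S-1)^2\,(1+3S+9S^2-S^3)}{6S^2(S+1)^3}.$$

At $S=3$ this is $-2/27$. In the strategies of the proof, every move after the opening is all-in.

For many rounds, consider the *geometric plan*. In round $j$ it moves to stake $S^{j/r}$ if the stake is lower, and otherwise checks or calls. This schedule is known from the game with one informed player [Chen and Ankenman, 2006; Ferguson and Ferguson, 2007]. In the limit it is right for both players, whatever their ranges.

**Theorem 5** *For finite $S$ and any ranges, the value of $\mathrm{NL}(r,S)$ is within $(\ln S)^2/(4r)$ of*
$$\min_{0\le\lambda\le1}\big\{1-2\lambda+2S\,\Psi_2(\lambda/\sqrt S)\big\}.$$
*Strategies built from the geometric plan form a $(\ln S)^2/(2r)$-Nash equilibrium.*

## Conclusion

In von Neumann poker, a betting structure affects the value only through a convex set of budgets, and the cards affect it only through a convex function. This separation gives no-limit poker an abstraction whose size and error are independent of both the stack and the ranges.

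The result does not solve hold'em, which has ties, card removal and changing hand strengths. Our bounds are also not polynomial in $1/\epsilon$. Whether they can be made polynomial remains open, even for one round.

## Proofs

For a budget $F$ and $\rho\ge0$, let
$$\Phi_F(\rho)=2\int_0^\infty(F(x)-\rho)^+dx=2\sup_{x\ge0}\big(\hat F(x)-x\rho\big).$$
The second form shows that $\Phi_F$ is monotone in the order $\succeq$.

We *truncate* a certificate by replacing each $\hat G_h(x)$ with $\min(\hat G_h(x),\mu_p(h)x)$. Since mass never increases, this preserves (C1)–(C3). Afterwards $G_h\le\mu_p(h)$.

**Lemma 1** *In any betting structure, let $G$ be a cost of $p$ and let $\lambda\in[0,1]$. Then $p$ has a strategy against which a hand of rank $u$ earns at most $1-2\lambda+\Phi_{\lambda G}(\rho_p(u))$. This strategy holds the opponent to the objective in (2).*

**Proof** Truncate the certificate. Let $\tau(h)$ be the product of the plan's probabilities along $h$, and set
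$$m(h)=\lambda\tau(h)\mu_p(h),\qquad F_h=\lambda\tau(h)G_h.$$
Then $\Phi_{F_h}(\rho)=0$ for $\rho\ge m(h)$.

The strategy reaches $h$ with *active* hands of measure $m(h)$. Initially these are the best $\lambda$ of its hands. An inactive hand only checks or folds, so it loses at most what it has already committed.

Fix an opposing hand. Let $\rho$ be the measure of active hands at $h$ that beat it, and let $c=s(h)$. We show by backward induction that the opponent's payoff, integrated over these active hands, is at most
$$-c\,m(h)+\Phi_{F_h}(\rho). \tag{3}$$
A fold to a move pending at $h$ is excluded from (3), and is counted when that move is made. The opponent may even be shown the plan's private choices.

*Showdown.* The payoff is $c(m-2\rho)=-cm+\Phi_{m\mathbf 1_c}(\rho)$, where $m=m(h)$. Now apply (C1).

*Opposing action.* A call is covered by (C2). After a move to $\alpha c$, keep the best $m(ha)=2m(h)/(1+\alpha)$ active hands and fold the rest. The opponent earns at most
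$$c\,(m(h)-m(ha))-\alpha c\,m(ha)+\Phi_{F_{ha}}(\min(\rho,m(ha))).$$
This equals $-c\,m(h)+\Phi_{F_{ha}}(\rho)$, and (C2) gives (3).

*Own decision.* Outcome $a$ receives hands of measure $m_a=\tau(h,a)m(h)$. Suppose that measure $\rho_a$ of them beat the opponent. We claim that he earns at most $-c\,m_a+\Phi_{F_{ha}}(\rho_a)$ from them.

If $a$ is not a move, this is the induction hypothesis. If it is a move to $\alpha c$, keep the best $m(ha)=m_a(1+\alpha)/(2\alpha)$ hands active. The others are bluffs and become inactive. A fold earns the opponent $-c\,m_a$. Any other reply earns at most
$$\alpha c\,(m_a-m(ha))-\alpha c\,m(ha)+\Phi_{F_{ha}}(\rho_a)=-c\,m_a+\Phi_{F_{ha}}(\rho_a).$$

It remains to choose which hands receive each outcome. Give outcome $a$ slots of total measure $m_a$. Label these with nonnegative *levels*, so that the slots of level at least $x$ have measure $F_{ha}(x)$ for almost every $x>0$. Pool all the slots and fill them in decreasing order of level, starting with the best hands.

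Then $\Phi_{F_{ha}}(\rho_a)$ is twice the total level of the hands that receive $a$ and lose to the opponent. Summing over $a$ and using (C3),
$$\sum_a\Phi_{F_{ha}}(\rho_a)=\Phi_{\sum_aF_{ha}}(\rho)\le\Phi_{F_h}(\rho).$$
The assignment does not depend on the opposing hand, so (3) holds for all such hands at once.

At the root, the inactive hands add at most $1-\lambda$. Averaging over $u$ gives the last statement. □

For a finite structure, fix a finite set $W$ containing all its stakes. Let $\mathcal C$ be the cone generated by $\{\mathbf 1_x:x\in W\}$, and let $D=\{G\in\mathcal C:G\le1\}$. Interpolating each $\hat G_h$ linearly between the points of $W\cup\{0\}$, and holding it constant afterwards, preserves (C1)–(C3). We may therefore work inside $\mathcal C$, also after truncation.

Write $\uparrow$ for upward closure in $(\mathcal C,\succeq)$. The budgets available to $p$ at $h$ are given by
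$$K_p(h)=\begin{cases}\uparrow\{\mu_p(h)\mathbf 1_{s(h)}\}&\text{at a showdown,}\\ \bigcap_aK_p(ha)&\text{at an opposing decision,}\\ \uparrow\operatorname{conv}\bigcup_aK_p(ha)&\text{at a decision of }p,\end{cases}$$
where folds are omitted. By induction and truncation, each set is the upward closure of a nonempty compact convex subset of $D$. Call such a set *regular*.

Following Fulkerson [1971], the *blocker* of $K$ is
$$K^\flat=\{P\in\mathcal C:\langle G,P\rangle\ge1\text{ for all }G\in K\}.$$

**Lemma 2** *At every history, $K_1(h)$ and $K_2(h)$ are each other's blockers.*

**Proof** We first check that $K^{\flat\flat}=K$ for regular $K$. Clearly $K\subseteq K^{\flat\flat}$. Let $G\notin K$. The vector $(\hat G(x))_{x\in W}$ lies outside the closed convex set $\{(\hat G'(x))_{x\in W}:G'\in K\}+\mathbb R_+^W$.

Separation gives $\pi\ge0$ with $\sum_x\pi_x\hat G(x)<\min_{G'\in K}\sum_x\pi_x\hat G'(x)$. The right side is positive, so scale it to 1. Then $P=\sum_x\pi_x\mathbf 1_x$ lies in $K^\flat$ and $\langle G,P\rangle<1$. Hence $G\notin K^{\flat\flat}$.

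At a showdown, (1) shows that $K_1^\flat=\{P:\hat P(s)\ge\mu_2s\}$. Since $\hat P$ is concave and nondecreasing, this set is $K_2$. At a decision of $p$, induction gives
$$K_p(h)^\flat=\bigcap_aK_p(ha)^\flat=\bigcap_aK_{-p}(ha)=K_{-p}(h).$$
In both cases, taking blockers again gives the reverse relation. □

**Lemma 3** *If $K_1$ is regular and $K_2=K_1^\flat$, the infima of the objectives (2) over $K_1$ and $K_2$ sum to at most zero.*

**Proof** Let $g\in[0,1]$ and $q=\rho_2(g)$. Up to a null set, the event $\{u_1\le g,\ u_2\le q\}$ is the disjoint union of $\{u_1\le g,\text{ player 1 loses}\}$ and $\{u_2\le q,\text{ player 2 loses}\}$. Hence
$$\Psi_1(g)+\Psi_2(\rho_2(g))=g\,\rho_2(g). \tag{4}$$

The set $X=\{(\lambda,\lambda G):\lambda\in[0,1],\ G\in K_1\cap D\}$ is compact and convex. For $P\in D$, put
$$\nu=\min_{(\lambda,F)\in X}\big(1-\lambda+\langle F,P\rangle\big)=\min\Big(1,\min_{G\in K_1}\langle G,P\rangle\Big).$$
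If $\nu>0$ then $P/\nu\in K_2$. So player 2's infimum is at most $1-2\nu+2\int\Psi_2(P)$. This also holds when $\nu=0$, by taking $\lambda=0$ in (2). His infimum is therefore at most
$$\min_{P\in D}\ \max_{(\lambda,F)\in X}\Big(2\lambda-1-2\langle F,P\rangle+2\int\Psi_2(P)\Big).$$

The expression is continuous, convex in $P$ and affine in $(\lambda,F)$, and both domains are compact and convex. The minimax theorem [Sion, 1958] lets us exchange the order. Given $F$, choose $P=\rho_2\circ F$ on $(0,\max W]$, which lies in $D$. By (4), the expression becomes $-(1-2\lambda+2\int\Psi_1(F))$. This is at most the negative of player 1's infimum. □

**Proof of Theorem 1** By Lemma 1, any objective values attained by the two players sum to at least zero. By Lemmas 2 and 3, the minima over $K_1(\varnothing)$ and $K_2(\varnothing)$ sum to at most zero. These minima exist because the sets are regular and the objective is continuous and monotone in $\succeq$. They therefore equal $J_1$ and $J_2$. □

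From now on let $H(e,d)=2ed/(e+d)$. We will often use the following consequence of (2):

> **(∗)** Multiplying a cost by $\kappa\ge1$ worsens its guarantee by at most $2\ln\kappa$.

Indeed, replacing $\lambda$ by $\lambda/\kappa$ leaves the integral unchanged and adds $2\lambda(1-1/\kappa)$.

**Proof of Theorem 2** Use one set $W$ for both structures, and mark the second structure with primes. If $h$ ends with a move by $p$ to stake $e$, let $\Delta_h=K_p(h)/\mu_p(h)$. For a raise to $d$, (1) gives $\mu_p(h)\mu_{-p}(hd)=1/H(e,d)$. The opponent may call or raise, so Lemma 2 gives
$$\Delta_h=\{G\in\mathcal C: G\succeq\mathbf 1_e,\ \ \langle G,P\rangle\ge H(e,d)\text{ for all legal }d\text{ and }P\in\Delta_{hd}\}.$$

Call $h$ *$t$-close* if $(1+t)\Delta_h\subseteq\Delta'_h$ and $(1+t)\Delta'_h\subseteq\Delta_h$. Every common history is 1-close, because $G\succeq\mathbf 1_e$ and $P\succeq\mathbf 1_d$ imply $\langle2G,P\rangle\ge2e\ge H(e,d)$.

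Suppose that $h$ has the same raises in both structures, and that all of them lead to $t$-close histories. We claim that $h$ is $t/2$-close. Take $G\in\Delta'_h$ and $P\in\Delta_{hd}$, and write $H=H(e,d)$. By symmetry, it is enough to show
$$(1+t/2)\langle G,P\rangle\ge H.$$

Let $g=G(d)$. If $g\ge e/(e+d)$, then $\langle G,P\rangle\ge\hat G(d)\ge e+(d-e)g\ge H$.

Otherwise, split $G$ into the budgets $G_0=(G-g)^+$ and $G_1=\min(G,g)$. Put $L=\int G_0$ and $R=\langle G_1,P\rangle$. Since $G_0$ vanishes beyond $d$ and $P\succeq\mathbf 1_d$,
$$\langle G,P\rangle\ge L+R,\qquad L\ge e(1-g)>H/2 .$$
Let $P'$ be the truncation of $(1+t)P$. Then $P'\in\Delta'_{hd}$, $P'\le1$ and $P'\preceq(1+t)P$. Hence
$$H\le\langle G,P'\rangle\le L+(1+t)R .$$
If $R\ge L$, then $L+R>H$. If $R<L$, the right side is at most $(1+t/2)(L+R)$. This proves the claim.

Working back from move $k$, every opening is $2^{1-k}$-close. Taking convex hulls gives the same inclusions for player 1's sets at the root. Theorem 1 and (∗) finish the proof. □

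To compare different games, a player can run a certified plan in an *imagined* game while playing the real one. He chooses his real actions and the imagined opponent's actions from what has happened so far in both games. Any unfinished imagined play is completed privately before the real showdown. Tildes mark imagined quantities, and we drop the subscript $p$.

**Lemma 4** *If every such play ends with $\mu\le\kappa\tilde\mu$ and $\omega\le\kappa\tilde\omega$, and the imagined plan has cost $G$, then the real plan has cost $\kappa G$.*

**Proof** Attach to each joint history $\kappa$ times the budget of its imagined history. Conditions (C2) and (C3) are inherited. Condition (C1) holds because the integral of $\mu\mathbf 1_s$ up to $x$ is $\min(\mu x,\omega)\le\kappa\min(\tilde\mu x,\tilde\omega)$. □

The next lemma translates bets by shifting their reciprocals. A related reciprocal scale underlies the pseudo-harmonic mapping of Ganzfried and Sandholm [2013].

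**Lemma 5** *Let $0<\sigma<1$, $Q=4/\sigma$, $M=Q^{r+2}$ and $B=(2QM)^r$. If $G$ is a cost in $\mathrm{NL}(r,B)$, then $(1+\sigma)^{3r}G$ is a cost of the same player in $\mathrm{NL}(r,S)$ for every $S\in[B,\infty]$.*

**Proof** We construct a real plan and apply Lemma 4.

*One round.* Let $y$ and $\tilde y$ be the reciprocals of the real and imagined stakes. Choose units separately in the two games, so that the round starts at $(y,\tilde y)=(1+\sigma,1)$ if $p=1$, and at $(1,1+\sigma)$ if $p=2$. Translate moves as follows.

- An imagined move by $p$ to $\tilde y$ is played as $y=\tilde y+\sigma$.
- A real opposing move to $y$ is imagined as $\tilde y=y+\sigma$.

An opening never translates into a lower stake. If a later move does not translate into a strict raise, then $p$ calls in the real game and the opponent calls in the imagined game.

Within the round, start from $\mu=\tilde\mu=1$ and put $\omega=\mu/y$ and $\tilde\omega=\tilde\mu/\tilde y$. A move from $y$ to $y'$ gives
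$$\mu'=\omega\,\frac{y+y'}2\ \text{ if made by }p,\qquad \omega'=\frac{2\mu}{y+y'}\ \text{ if made by the opponent}. \tag{5}$$
We claim that from the opening onwards
$$\mu\le(1+2\sigma)\tilde\mu,\qquad\omega\le(1+2\sigma)\tilde\omega. \tag{6}$$

After a translated move by $p$ we have $y>\tilde y$, so the first inequality implies the second. After a translated opposing move we have $y<\tilde y$, so the second implies the first.

At the opening, the sums $y+y'$ and $\tilde y+\tilde y'$ are at least 1 and differ by $2\sigma$. If $p$ opens, then also $\omega\le\tilde\omega$. So (5) establishes (6). At each later translated move the two shifts cancel, the sums are equal, and (5) preserves (6).

There are two ways for a translation to fail.

- A real opposing raise has $y'+\sigma\ge\tilde y=y-\sigma$. Then $y+y'\ge2\tilde y$, so $\omega'\le\mu/\tilde y\le(1+2\sigma)\tilde\omega$. The real mass only decreases.
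- An imagined raise by $p$ has $\tilde y'+\sigma\ge y=\tilde y-\sigma$. Then $\tilde y+\tilde y'\ge2y$, so $\tilde\mu'\ge\tilde\omega y\ge\mu/(1+2\sigma)$. The imagined weight only increases.

This proves (6). The starting weights differ by a factor $1+\sigma$. So the factors by which the round multiplies the real mass and weight are at most $(1+\sigma)^3$ times their imagined counterparts.

*Large increases.* A translated move leads to at most $Q/2$ times the round's starting stake. Until $p$'s last real move, his weight grows no faster than the stake. One further opposing move at most doubles it. Thus his real weight grows by a factor of at most $Q$ in the round. The same holds for the imagined opponent, so by (1), $p$'s imagined mass is multiplied by at least $1/Q$.

Call the round *large* in a game if it multiplies that game's stake by more than $M$. Since $Q^2/M=Q^{-r}$, we obtain two facts.

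- If it is large in the real game, the real mass factor is at most $Q^{-r}$ times the imagined one.
- If it is large in the imagined game, the real weight factor is at most $Q^{-r}$ times the imagined one.

Translate moves until the end of the first round that is large in either game. Each of these rounds starts with both stakes at most $M^{r-1}$, so all translated moves fit within the stacks. If no round is large, we are done.

*Finishing the hand.* Suppose that $j$ rounds remain. A *passive* player only checks and calls. His weight is multiplied by at most $2^j$, and his mass by at most 1.

An *aggressive* player multiplies the stake by $1/\sigma$ at his first turn in each round, or goes all-in if he cannot, and otherwise calls. Each round contains at most two opposing moves, so his weight is multiplied by at most $Q^j$.

If the current stake is at most $M^r$, the aggressive player's mass is multiplied by at most $((1+\sigma)/2)^j$. This is immediate if he makes all $j$ moves in full. Otherwise the stake reaches the stack, having grown by at least $(2Q)^r$, and his mass factor is at most $Q^j/(2Q)^r\le2^{-j}$.

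We control $p$ in the real game and the opponent in the imagined game. In each game, make the controlled player passive if the round was large there, and aggressive otherwise. By (1), the remaining rounds multiply the two ratios by at most the following amounts.

| Round large in | $\mu/\tilde\mu$ | $\omega/\tilde\omega$ |
|---|---|---|
| the real game only | $Q^j$ | $(1+\sigma)^j$ |
| the imagined game only | $(1+\sigma)^j$ | $Q^j$ |
| both games | $2^j$ | $2^j$ |

Every entry $Q^j$ or $2^j$ is offset by the factor $Q^{-r}$ gained in the large round. Both final ratios are therefore at most $(1+\sigma)^{3r}$. □

Writing $\ell=\ln\alpha$ for each move, the definitions of mass and weight become
$$\ln\mu=-\tfrac12\ln s+\sum\pm\ln\cosh(\ell/2),\qquad \ln\omega=\tfrac12\ln s+\sum\pm\ln\cosh(\ell/2). \tag{7}$$
The sign is positive for the player's own moves and negative for opposing moves.

**Lemma 6** *Let $S$ be finite. If $G$ is a cost in the game whose stakes are restricted to the powers of $1+\eta$ in $[1,S]$, then $\exp(\eta(1+\ln S)/2)\,G$ is a cost of the same player in $\mathrm{NL}(r,S)$.*

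**Proof** Keep the imagined stake equal to the real stake rounded down to the grid. Play imagined checks, calls and increases of the stake as they are. If a real opposing raise leaves the rounded stake unchanged, call it and imagine that the opponent called. Count this as an imagined move with $\tilde\ell=0$.

Corresponding moves satisfy $|\ell-\tilde\ell|\le\eta$. The derivative of $\ln\cosh(\ell/2)$ lies in $[0,\ell/4]$, so the real and imagined sums in (7) differ by at most
$$\frac\eta4\sum(\ell+\tilde\ell)\le\frac\eta2\ln S.$$
The terms $\frac12\ln s$ differ by at most $\eta/2$. Now apply Lemma 4. □

**Proof of Theorem 3** Take $\sigma=1/\lceil48r/\epsilon\rceil$, take $B$ from Lemma 5, and let $\eta=1/\lceil8(1+\ln B)/\epsilon\rceil$. Let $W$ consist of the powers of $1+\eta$ in $[1,\min(S,B)]$. Then
$$\ln B=O(r^2\log(r/\epsilon)),\qquad |W|=O(r^4\log^2(r/\epsilon)/\epsilon).$$

Let $v_0$ be the value of the game with stakes restricted to $W$. A showdown history is determined by the set of stakes visited, the final stake of each round, and which rounds open with a check. There are at most $2^{|W|}(2|W|)^r$ such histories.

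When $r=1$, we also cap the number of moves at $k$ or $k+1$, where $k=\lceil\log_2(32/\epsilon)\rceil$. For each player, choose the cap that gives the last permitted move to the opponent. His certified plans are then valid in the uncapped grid game. By Theorem 2, the cap costs at most $\epsilon/8$. The capped tree has $|W|^{O(k)}=2^{O(\log^2(1/\epsilon))}$ nodes.

In the variables $\lambda\tau(h)$ and $F_h=\lambda\tau(h)G_h\in\mathcal C$, the probability constraints and (C1)–(C3) are linear. By truncation we may require $F_\varnothing\le1$. Replace $\Psi_p$ by its linear interpolation on $\lceil16B/\epsilon\rceil$ equal subintervals of $[0,1]$. This is a convex upper bound, and it increases (2) by at most $\epsilon/8$. The result is a linear program of the stated size.

Transfer its solution to $\mathrm{NL}(r,\min(S,B))$ by Lemma 6, and then, if $S>B$, to $\mathrm{NL}(r,S)$ by Lemma 5. By (∗), each step costs at most $\epsilon/8$. The resulting plan is Borel and makes a bounded number of decisions. Lemma 1 now gives strategies that hold player 1 to $v_0+\epsilon/2$ and player 2 to $-v_0+\epsilon/2$.

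Any two strategies built in this way produce only finitely many betting sequences against each other. Their expected payoff therefore exists, and their guarantees sum to at least zero, even when $S=\infty$. Letting $\epsilon\to0$ shows that the game has a value, which lies within $\epsilon/2$ of $v_0$. Finally, $v_0$ is the same for all $S\ge B$. □

**Proof of Theorem 4** The case $S=1$ is trivial, so let $S>1$. For $d\in[1,S]$, define
$$P_d=\frac{S\,\mathbf 1_d+d\,\mathbf 1_S}{d+S}.$$

*Answering a move.* Suppose a player has mass 1 at stake $e$, and the opponent moves to $d<S$. Mixing between calling and going all-in yields exactly the budgets $a\mathbf 1_d+b\mathbf 1_S$ with $a,b\ge0$ and $ad+bH(d,S)=H(e,d)$.

Given a budget $G$, put
$$b=\frac{\hat G(S)-\hat G(d)}{S-d},\qquad a=\frac{\hat G(d)}d-b.$$
By concavity, $a,b\ge0$ and $G\succeq a\mathbf 1_d+b\mathbf 1_S$. Also $ad+bH(d,S)=\langle G,P_d\rangle$. After scaling $a$ and $b$ down, we see that $G$ covers a reply whenever $\langle G,P_d\rangle\ge H(e,d)$. For $d=S$, the same condition covers a call.

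For $1\le e<d\le S\le3$, direct calculation gives
$$\langle P_e,P_d\rangle-H(e,d)=\frac{e(S-d)(eS+2de-dS)}{(e+S)(d+S)(e+d)}\ge0 .$$
Since also $P_e\succeq\mathbf 1_e$, opening to $e$ has cost $P_e/H(1,e)$.

*Player 2.* Define $G$ to equal $(S^2+1)/(S(S+1))$ on $(0,1]$, to vanish beyond $S$, and to satisfy
$$G(x)=\frac2{S(S+1)}+\frac{2(S-1)}{S(1+x)^2}\qquad(1<x\le S).$$
This is a budget, and on $[1,S]$,
$$\hat G(d)=\frac{2d(d+S)}{S(1+d)}-\frac{2d}{1+S}.$$
It follows that $\langle G,P_d\rangle=H(1,d)$ for every $d$. So $G$ is a cost of player 2. With $\lambda=1$, he holds player 1 to $\|G\|^2-1$. Integration shows that this is the stated expression, which is negative.

*Player 1.* Write $G=\int\mathbf 1_x\,\xi(dx)$, where $\xi\ge0$ is supported on $[1,S]$. Then $G=\int P_x\,\beta(dx)$, where $\beta(dx)=(1+x/S)\,\xi(dx)$ on $[1,S)$ and
$$\beta(\{S\})=2G(S)-\frac{\hat G(S)}S=\frac{2(3-S)}{(1+S)^2}\ge0 .$$
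Let $\lambda=\int H(1,x)\,\beta(dx)=\|G\|^2<1$. Opening to $x$ with probability $H(1,x)\beta(dx)/\lambda$ gives the mixed cost $G/\lambda$.

The map $x\mapsto P_x$ is continuous in $L^2$, so finite mixtures approach this cost. By Lemma 1, their guarantees approach $1-2\lambda+\|G\|^2=1-\|G\|^2$. The two bounds match. □

**Proof of Theorem 5** Under the geometric plan, every showdown has stake $S$. The player increases the stake at most once per round, with $\ell\le(\ln S)/r$. By (7), his final mass is at most $\kappa/\sqrt S$, where
$$\ln\kappa=r\ln\cosh\frac{\ln S}{2r}\le\frac{(\ln S)^2}{8r}.$$
Attaching $\kappa\mathbf 1_S/\sqrt S$ to every history is therefore a certificate for either player.

Let $I_p=\min_{0\le\lambda\le1}\{1-2\lambda+2S\Psi_p(\lambda/\sqrt S)\}$. By Lemma 1 and (∗), player $p$ holds the opponent to $I_p+2\ln\kappa$. With $W=\{S\}$, the set $\uparrow\{\mathbf 1_S/\sqrt S\}$ is regular and is its own blocker. Lemma 3 gives $I_1+I_2\le0$, and both claims follow. □

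## References

[Bowling *et al.*, 2015] M. Bowling, N. Burch, M. Johanson, and O. Tammelin. Heads-up limit hold'em poker is solved. *Science*, 347(6218):145–149, 2015.

[Chen and Ankenman, 2006] B. Chen and J. Ankenman. *The Mathematics of Poker*. ConJelCo, 2006.

[Cutler, 1975] W. H. Cutler. An optimal strategy for pot-limit poker. *American Mathematical Monthly*, 82:368–376, 1975.

[Farina and Sandholm, 2022] G. Farina and T. Sandholm. Fast payoff matrix sparsification techniques for structured extensive-form games. In *AAAI*, 2022.

[Ferguson and Ferguson, 2007] C. Ferguson and T. Ferguson. The endgame in poker. In *Optimal Play: Mathematical Studies of Games and Gambling*, 2007.

[Ferguson *et al.*, 2007] C. Ferguson, T. Ferguson, and C. Gawargy. Uniform(0,1) two-person poker models. *Game Theory and Applications*, 12, 2007.

[Fulkerson, 1971] D. R. Fulkerson. Blocking and anti-blocking pairs of polyhedra. *Mathematical Programming*, 1:168–194, 1971.

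[Ganzfried and Sandholm, 2010] S. Ganzfried and T. Sandholm. Computing equilibria by incorporating qualitative models. In *AAMAS*, 2010.

[Ganzfried and Sandholm, 2013] S. Ganzfried and T. Sandholm. Action translation in extensive-form games with large action spaces: Axioms, paradoxes, and the pseudo-harmonic mapping. In *IJCAI*, 2013.

[Hardy *et al.*, 1934] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[Johanson, 2013] M. Johanson. Measuring the size of large no-limit poker games. Technical Report TR13-01, University of Alberta, 2013.

[Kroer and Sandholm, 2015] C. Kroer and T. Sandholm. Discretization of continuous action spaces in extensive-form games. In *AAMAS*, 2015.

[Newman, 1959] D. J. Newman. A model for "real" poker. *Operations Research*, 7:557–560, 1959.

[Sion, 1958] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

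[Spears, 2026] A. Spears. Limit continuous poker: A variant of continuous poker with limited bet sizes. arXiv:2606.01390, 2026.

[Tammelin *et al.*, 2015] O. Tammelin, N. Burch, M. Johanson, and M. Bowling. Solving heads-up limit Texas hold'em. In *IJCAI*, 2015.

[von Neumann and Morgenstern, 1944] J. von Neumann and O. Morgenstern. *Theory of Games and Economic Behavior*. Princeton University Press, 1944.
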